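# NAPA without Smoothness: Worst-Case False Discovery Rates under Independence

Claude

*Autonomous unpublished manuscript*

*Abstract:* The neighborhood-assisted and posterior-adjusted (NAPA) test weights each $p$-value by the estimated local odds of a signal. It estimates signal probabilities by kernel smoothing over the locations and an auxiliary statistic, and truncates them to $[\xi,1-\xi]$. Since the auxiliary statistic comes from the data, the smoother runs on a design that the analyst does not control. We ask how large the false discovery rate (FDR) can then be. We assume that the null $p$-values are valid and independent given the auxiliary statistics, fix the screening threshold, and make two standard finite-sample adjustments. For the Gaussian kernel on a $b$-dimensional lattice and small $\xi$, the worst-case FDR at level $\alpha$ has exact order $\min(1,\alpha\Lambda^{1/2})$, where $\Lambda=\xi^{-1}\log^{b/2}(1/\xi)$. Among the kernels $\exp(-\|z\|^\gamma/2)$, the inflation stays bounded as $\xi\to0$ if and only if $\gamma<1$. For independent unbiased tests with uniform null $p$-values, the Gaussian order becomes $\min(1,\alpha\Lambda^{1/6})$. Smoothing the auxiliary statistic with the Laplace kernel within spatial blocks gives an FDR of at most $5\alpha/\{4(1-2\xi)\}$, and $5/4$ is the best constant. All upper bounds hold in finite samples, for every bandwidth and with no smoothness assumption.

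## 1. Introduction

Comparing two groups at many spatial locations is a routine task in neuroimaging, disease mapping and genomics. In a case-control imaging study, for example, one looks for the voxels at which the mean images differ. Such voxels tend to form clusters, and the overall intensity at a voxel often indicates whether a difference is plausible there. Both facts can be used to improve power.

Formally, let $\mathcal S\subset\mathbb R^b$, $b\ge1$, be a regular lattice with $m$ sites, and consider testing
$$H_0(s):\beta_1(s)=\beta_2(s)\quad\text{versus}\quad H_1(s):\beta_1(s)\ne\beta_2(s),\qquad s\in\mathcal S. \tag{1.1}$$
Each site has a $p$-value $p(s)$ and an auxiliary statistic $U(s)$, such as a standardized sum of the two sample means. The NAPA test of Ma, Xia and Li (2022) estimates the probability of a signal by kernel smoothing over the points $(s,U(s))$. It divides each $p$-value by the estimated odds, and calibrates the threshold by the sum of the estimated probabilities. Its authors prove asymptotic FDR control under smoothness conditions that make the estimator consistent. Their implementation uses a Gaussian kernel and truncates the estimates at $\xi=10^{-5}$ for stability.

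The lattice is regular, but the points $(s,U(s))$ are not. Their arrangement depends on the unknown means, and a very large cluster can lie next to a very small one. This raises a question: *if the $p$-values are valid and independent, but nothing is assumed about these points, how large can the FDR of NAPA be?*

Earlier work does not answer it. Odds weights were used for groups by Hu, Zhao and Zhou (2010) and for spatial neighborhoods by Cai, Sun and Xia (2022), while Xia, Cai and Sun (2020) formed groups from the auxiliary statistic. Their guarantees for estimated weights are asymptotic. Wang, Yan and Li (2023) proposed a related spatial procedure and left the effect of the kernel aside. Li and Barber (2019) bounded the excess FDR by a Rademacher complexity, for weights obeying a constraint that NAPA does not impose. Exact control is available through masking (Lei and Fithian, 2018), cross-weighting (Ignatiadis and Huber, 2021), conformal calibration (Zhao and Sun, 2025), or leave-one-out normalization (Zhao and Zhou, 2024; Ignatiadis, Wang and Ramdas, 2026). Each of these methods uses its own calibration. To our knowledge, the worst-case error of the calibration in NAPA has not been determined.

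In this article, we determine it, for a fixed screening threshold and after the two finite-sample adjustments of Storey, Taylor and Siegmund (2004). The answer is governed by the truncation level and the tail of the kernel, two choices that have no effect on the existing asymptotic guarantee. For the Gaussian kernel, we give upper and lower bounds that match up to constants. Apart from explicit logarithms, the inflation is $\xi^{-1/2}$ for valid $p$-values, and $\xi^{-1/6}$ for independent unbiased tests with uniform nulls. Conservative null $p$-values therefore make the test less safe. For small $\xi$, the FDR can approach one even in a normal two-sample model with known variances, with or without the adjustments. By contrast, stretched exponential kernels have bounded inflation, and a blockwise Laplace kernel has the sharp limiting factor $5/4$.

Section 2 defines the procedure and illustrates the mechanism. Section 3 gives the worst-case error rates, Section 4 shows how control can be restored, and Section 5 contains numerical examples. All proofs are in the Appendix.

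## 2. Kernel Weighting and Its Calibration

### 2.1 Multiple testing procedure

Index the sites by $i=1,\ldots,m$, and let $\mathbf U$ collect the auxiliary statistics. Put $z_i=H^{-1/2}(s_i^{\mathsf T},U(s_i))^{\mathsf T}$, where the positive definite bandwidth matrix $H$ may be any function of $\mathbf U$. For a kernel $k$ on $\mathbb R^{b+1}$, write $k_{ij}=k(z_i-z_j)$. Fix $\alpha,\tau\in(0,1)$ and $\xi\in(0,1/4]$, and define
$$c_\tau=\frac1{1-\tau},\qquad x_i=c_\tau\,\mathsf I(p_i>\tau),\qquad \hat u_i=\frac{\sum_jk_{ij}x_j}{\sum_jk_{ij}}. \tag{2.1}$$
Thus $\hat u_i$ estimates the local null proportion. Let $\hat u_i^+$ be its value when $x_i$ is replaced by $c_\tau$. Finally, let
$$\pi(u)=\min\{\max(1-u,\xi),1-\xi\},\qquad w(u)=\frac{\pi(u)}{1-\pi(u)}.$$

> **Algorithm 1.** NAPA with finite-sample adjustments.
>
> Step 1. Compute $\hat\pi_i=\pi(\hat u_i)$, the weights $w_i=w(\hat u_i^+)$, and the normalizer $S=\sum_i\hat\pi_i$.
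>
> Step 2. Let $R$ be the largest $l\ge0$ such that at least $l$ sites satisfy $p_i\le\min(\alpha lw_i/S,\ w_i,\ \tau)$.
>
> Step 3. Reject the $R$ hypotheses that satisfy this inequality with $l=R$.

The *original* NAPA test uses $\hat u_i$ in place of $\hat u_i^+$ and omits $\tau$ from the minimum. The adjustments remove a trivial source of error: otherwise, an isolated site receives the largest weight merely because its own $p$-value is below $\tau$.

The estimator (2.1) is the one in Section 3.1 of Ma, Xia and Li (2022). Their simulations choose $\tau$ from the data and add a correlation term between spatial and auxiliary distances. We do not analyze those variants.

### 2.2 An illustration

A *configuration* is a finite list of types. Type $j$ has a point $y_j$, a mass $\mu_j>0$, a label (null or non-null), and a $p$-value distribution function $F_j$. Set
$$u_j=\frac{\sum_lk(y_j-y_l)\,\mu_l\,c_\tau\{1-F_l(\tau)\}}{\sum_lk(y_j-y_l)\,\mu_l},\qquad \bar S=\sum_j\mu_j\pi(u_j).$$
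A sequence of testing problems with $m\to\infty$ *realizes* the configuration if:

- each site has a nonrandom type $j(i)$, and the type frequencies converge to $\mu_j/\sum_l\mu_l$;
- the $p_i\sim F_{j(i)}$ are independent of each other and of $\mathbf U$;
- $m^{-1}\sum_i\mathsf E\big(|\hat u_i-u_{j(i)}|+|\hat u_i^+-u_{j(i)}|\big)\to0$.

For the kernels of Section 3, Lemma 1 in the Appendix realizes every configuration on a regular lattice with normal auxiliary statistics.

**Proposition 1.** *Suppose $F_j(t)=f_jt$ on $[0,\tau]$ for every type. Let $G_0$ and $G_1$ be the sums of $\mu_jf_jw(u_j)/\bar S$ over the null and non-null types, respectively. Along any realizing sequence, Algorithm 1 satisfies*
$$\liminf\mathrm{FDR}\ge\min(\alpha G_0,\,1-\alpha G_1).$$
*If $\alpha(G_0+G_1)<1$, then $\mathrm{FDR}\to\alpha G_0$.*

To see how $G_0$ becomes large, take the Gaussian kernel and define $r$ by $e^{-r^2/2}=\xi$. Place three clusters on a line: a *bulk* of conservative nulls of mass 1 at the origin, signals of mass a small multiple of $\xi^{1/4}$ at $r/2$, and a *satellite* of uniform nulls of mass $\xi$ at $r$.

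The bulk dominates the kernel average at the signals. The signals thus add almost nothing to $\bar S$, which has order $\xi$. At the satellite, however, the signals dominate, and the satellite nulls receive weights of order $\xi^{-1/2}$. The signals raise the weights of their neighbors without being counted in the normalizer.

## 3. Theoretical Properties

In this section, we first treat the Gaussian kernel, then vary the tail of the kernel, and finally turn to the comparison of two normal means.

### 3.1 Worst-case error rate of the Gaussian kernel

We regard the set of null sites as fixed and consider two conditions.

**(C1)** Given $\mathbf U$, each null $p_i$ is independent of the vector of all other $p$-values, and $\Pr(p_i\le t\mid\mathbf U)\le t$ for all $t\in[0,1]$.

**(C2)** Given $\mathbf U$, all $p$-values are independent, the null ones are uniform, and $\Pr(p_i>\tau\mid\mathbf U)\le1-\tau$ for every $i$.

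Condition (C1) is the usual independence assumption for the procedure of Benjamini and Hochberg (1995), applied conditionally. It allows the conservative $p$-values produced by one-sided and discrete tests. Condition (C2) is stronger, and describes exact tests that are unbiased at level $\tau$, such as two-sided $z$-tests. Neither condition restricts the law of $\mathbf U$ or the positions of the signals.

For a given kernel, let $\mathrm{FDR}^*_1$ and $\mathrm{FDR}^*_2$ be the suprema of the FDR of Algorithm 1 over all lattices in $\mathbb R^b$, all bandwidth matrices, and all distributions satisfying (C1) and (C2), respectively.

**Theorem 1.** *Let $k(z)=e^{-\|z\|^2/2}$ and $\Lambda=\xi^{-1}\log^{b/2}(1/\xi)$. There are $c,C,\xi_0>0$, depending only on $b$ and $\tau$, such that for all $\alpha\in(0,1)$ and $\xi\le\xi_0$,*
$$c\min(1,\alpha\Lambda^{1/2})\le\mathrm{FDR}_1^*\le C\min(1,\alpha\Lambda^{1/2}),$$
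$$c\min(1,\alpha\Lambda^{1/6})\le\mathrm{FDR}_2^*\le C\min(1,\alpha\Lambda^{1/6}).$$

We add three remarks. First, the elementary inequality $w_i\le\hat\pi_i/\xi$ only gives $\mathrm{FDR}\le\alpha/\xi$. Second, the upper bounds hold for every $m$ and every bandwidth, including bandwidths at which each site has few neighbors. The lower bounds use sequences in which the variance of the estimator vanishes, so its bias alone accounts for the worst-case order. Third, the truncation acts as a validity parameter. Without it, no fixed reduction of the nominal level gives control.

### 3.2 The role of the kernel tail

Next, consider $k_\gamma(z)=\exp(-\|z\|^\gamma/2)$ for $\gamma>0$.

**Theorem 2.** *Let $k=k_\gamma$ and $\epsilon>0$. There are $c,C,\xi_0>0$, depending only on $b,\tau,\gamma,\epsilon$, such that the following hold for all $\alpha\in(0,1)$ and $\xi\le\xi_0$.*

*(a) If $\gamma<1$, then $\mathrm{FDR}_1^*\le C\alpha$.*

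*(b) If $\gamma=1$, then $c\min\{1,\alpha\log^{b/2}(1/\xi)\}\le\mathrm{FDR}_1^*\le C\alpha\xi^{-\epsilon}$.*

*(c) If $\gamma>1$ and $q=1-2^{1-\gamma}$, then $c\min(1,\alpha\xi^{-q})\le\mathrm{FDR}_1^*\le C\alpha\xi^{-q-\epsilon}$.*

Hence $\sup_\alpha\mathrm{FDR}_1^*/\alpha$ stays bounded as $\xi\to0$ exactly when $\gamma<1$. With a heavy tail, a bulk that is large enough to hide the signals is also felt at their neighbors. As the tail becomes lighter, the exponent rises toward the trivial value 1.

### 3.3 Comparison of multivariate means

The inflation also occurs for ordinary test statistics and for bandwidths chosen in advance. Suppose each group has $n$ observations per site, distributed as $N(\beta_1(s),1)$ and $N(\beta_2(s),1)$, with all observations independent. With the variances known, the statistics of NAPA are
$$T(s)=\sqrt{n/2}\,\{\bar Y_1(s)-\bar Y_2(s)\},\qquad U(s)=\sqrt{n/2}\,\{\bar Y_1(s)+\bar Y_2(s)\}.$$
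The $p$-values $p(s)=2\{1-\Phi(|T(s)|)\}$ satisfy (C2) exactly. Take cubic lattices of unit spacing with $m\to\infty$, and nonrandom bandwidths satisfying
$$H=\mathrm{diag}(h^2I_b,\,h_U^2),\qquad h^b/m\to0,\qquad h^b\min(h_U,1)\to\infty. \tag{3.1}$$

**Theorem 3.** *Let $k$ be Gaussian. There are $C,\xi_0>0$, depending only on $\alpha$ and $\tau$, with the following property. For every $\xi\le\xi_0$ and every bandwidth sequence satisfying (3.1), there is a sequence of mean vectors for which*
$$\liminf_{m\to\infty}\mathrm{FDR}\ge1-C\xi^{1/36},$$
*both for Algorithm 1 and for the original NAPA test.*

We have not optimized the exponent $1/36$. In these examples the mean difference is sparse, but the individual means are not. The signal pattern also changes within one bandwidth, so the estimator is inconsistent. The examples therefore lie outside the smooth setting of Ma, Xia and Li (2022).

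## 4. Restoring Error Rate Control

Theorem 2(a) bounds the inflation without an explicit constant. We now give a kernel for which the constant can be found. Partition $\mathcal S$ into fixed blocks, such as the regions of a brain atlas, and set
$$k_{ij}=\mathsf I(i\text{ and }j\text{ share a block})\,\exp\{-|U(s_i)-U(s_j)|/h_U\}, \tag{4.1}$$
where $h_U>0$ may depend on $\mathbf U$.

**Theorem 4.** *Suppose (C1) holds, and use the kernel (4.1).*

*(a) Algorithm 1 satisfies $\mathrm{FDR}\le5\alpha/\{4(1-2\xi)\}$.*

*(b) For every $\rho<5/4$ and all sufficiently small $\alpha$ and $\xi$, there is a problem with one block, satisfying (C2), in which $\mathrm{FDR}>\rho\alpha$.*

*(c) If $S$ is replaced by $\sum_i(\hat\pi_i+\hat\pi_i^2/4)$, then $\mathrm{FDR}\le\alpha/(1-2\xi)^2$.*

The bounds do not depend on the number or sizes of the blocks. The correction in (c) is quadratic, so it costs little where the estimated signal probabilities are small.

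For a general kernel, one can keep the weights and change only the normalizer. The next result is a routine adaptation of the weighted Storey normalization of Ramdas et al. (2019) and Zhao and Zhou (2024). We include it to show that the failures in Section 3 come from the calibration and not from the ranking.

**Proposition 2.** *Suppose (C1) holds, $k_{ij}\ge0$ and $k_{ii}>0$. If $S$ is replaced by $\sum_jx_jw_j+c_\tau\max_jw_j$, then Algorithm 1 satisfies $\mathrm{FDR}\le\alpha$.*

## 5. Numerical Examples

We evaluate Proposition 1 for three clusters on a line, with the Gaussian kernel, $\xi=10^{-5}$, $\tau=0.5$ and $\alpha=0.05$. The signal $p$-values are uniform on $[0,\tau]$, the satellite $p$-values are uniform, and the bulk $p$-values have constant density on $[0,\tau]$. The entries are computed from the limiting formulas, not simulated. Positions are in bandwidth units, in the order bulk, signals, satellite.

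| Bulk $\Pr(p>0.5)$ | Positions | Masses | $G_0$ | $G_1$ | Limiting FDR |
|---|---|---|---|---|---|
| 0.50 | 0, 3.2, 4.8 | $10^5$, 25, 2 | 1.66 | 0.614 | 0.083 |
| 0.55 | 0, 2.4, 4.8 | $10^5$, 500, 1 | 7.37 | 0.005 | 0.369 |
| 0.75 | 0, 2.4, 4.8 | $10^5$, 2500, 1 | 28.2 | 0.025 | at least 0.998 |

At this truncation level, the inflation in the uniform example is moderate, as the exponent $1/6$ suggests. A mildly conservative bulk has a much larger effect. These configurations are deliberately unfavorable and are not meant to describe typical data.

## Appendix: Proofs

In the upper bounds we condition on $\mathbf U$. The constants $c,C$ may change between occurrences, and depend only on the quantities allowed in the theorem being proved. Write $L=\log(1/\xi)$.

### A.1 A leave-one-out bound

We use the standard argument of Benjamini, Krieger and Yekutieli (2006) and Blanchard and Roquain (2009). Let $R_i\ge1$ and $S_i$ be the values of $R$ and $S$ when $p_i$ is replaced by 0. These, and $w_i$, are functions of the other $p$-values.

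If $p_i\le\tau$, the replacement changes no weight and does not change $S$. Hence, as in any step-up test with fixed critical values, $i$ is rejected if and only if $p_i\le\min(\alpha R_iw_i/S_i,w_i,\tau)$, and in that case $R=R_i$. If $p_i$ is independent of the other $p$-values and has distribution function $F$, then
$$\mathsf E\,\frac{\mathsf I(i\text{ is rejected})}{R\vee1}=\mathsf E\,\frac{F\{\min(\alpha R_iw_i/S_i,w_i,\tau)\}}{R_i}. \tag{A.1}$$
For a null site under (C1), this is at most $\alpha\mathsf E(w_i/S_i)$. Moreover, $x_i$ is independent of $(w_i,S_i)$, and $\mathsf Ex_i\ge1$. For any constant $w_0\in[0,\xi/(1-\xi)]$ we have $w_i\ge w_0$, and therefore
$$\mathrm{FDR}\le\alpha\,\mathsf E\sum_{i=1}^m\frac{w_0+x_i(w_i-w_0)}{S_i}. \tag{A.2}$$
This holds for every positive normalizer that is a function of $(x_1,\ldots,x_m)$. For the normalizers in Algorithm 1 and Theorem 4(c), $S_i\ge S$. Note also that $w_i=w(\hat u_i)$ whenever $x_i\ne0$.

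### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $M=m/\sum_j\mu_j$. Since $\pi$ and $w$ are bounded and Lipschitz, we have, in probability,
$$S/M\to\bar S,\qquad m^{-1}\sum_i|w_i-w(u_{j(i)})|\to0. \tag{A.3}$$
Because $F_j$ is linear on $[0,\tau]$, the right side of (A.1) equals
$$\mathsf E\left[\frac{\mathsf I(p_i\le\tau)}{\tau}\min\left\{\frac{\alpha w_i}{S},\ \frac{\min(w_i,\tau)}{R_i}\right\}\right]. \tag{A.4}$$
Here $w_i/S\le1/(\xi^2m)$. If we keep only the first entry of the minimum, bounded convergence shows that the sums over null and non-null sites tend to $\alpha G_0$ and $\alpha G_1$.

Suppose $\alpha(G_0+G_1)<1$. By (A.3) and the Glivenko–Cantelli theorem, the number of sites passing Step 2 at level $l$ is at most $\alpha(G_0+G_1)l+o_P(m)$, uniformly in $l\le m$. Replacing one $p_i\le\tau$ by 0 adds at most one site. Hence $\max_{i:p_i\le\tau}R_i=o_P(m)$. With probability tending to one, the first entry in (A.4) is then the minimum for all these $i$. Thus $\mathrm{FDR}\to\alpha G_0$. Summing over all sites also gives $\Pr(R>0)\to\alpha(G_0+G_1)$.

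Since $\Pr(R>0)$ is nondecreasing in $\alpha$, it tends to 1 when $\alpha(G_0+G_1)\ge1$. The FDR equals $\Pr(R>0)$ minus the sum of (A.4) over non-null sites. Its lower limit in this case is therefore at least $1-\alpha G_1$. ∎

*Proof of Proposition 2.* Setting $x_i=0$ decreases no weight, so $S_i\ge\sum_{j\ne i}x_jw_j+c_\tau w_i\ge\sum_jx_jw_j$. Apply (A.2) with $w_0=0$. ∎

### A.3 Realizing a configuration on a lattice

**Lemma 1.** *Let $k=k_\gamma$, and take lattices and bandwidths as in (3.1). Suppose that either (i) $h_U\to\infty$, or (ii) $\gamma=2$ and every $y_j$ has last coordinate 0. Then the configuration can be realized with $U(s)=\omega(s)+\varepsilon(s)$, where $\omega$ is nonrandom and the $\varepsilon(s)$ are independent standard normal variables.*

*Proof.* Choose integers $\ell$ with $\ell/h\to0$ and $\ell^b\min(h_U,1)\to\infty$. Tile $\mathbb Z^b$ by the cubes $Q_t=\ell t+\{1,\ldots,\ell\}^b$, $t\in\mathbb Z^b$. Split every cube in the same way into parts $Q_{t,j}$ with limiting proportions $\mu_j/\sum_l\mu_l$. Give type $j$ to the sites in $Q_{t,j}$, and draw the $p$-values independently of each other and of $\varepsilon$.

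Write $y_j=(y_j',y_j'')\in\mathbb R^b\times\mathbb R$. Define *layer* $t$ as $\bigcup_jQ_{t+\lfloor hy_j'/\ell\rfloor,\,j}$, with the floor taken coordinatewise. The layers partition $\mathbb Z^b$ and have diameter $O(h)$. Hence all but $o(m)$ sites belong to layers contained in $\mathcal S$.

For a site of type $j$ in layer $t$, set $\omega(s)=\Omega_t+h_Uy_j''$. Choose the numbers $\Omega_t$ so far apart that, with probability tending to one, all kernel values between different layers are at most $1/m$. The other layers and the site itself then contribute $O(1)$ to each sum in (2.1).

Fix a site $s$ of type $j$ in a layer contained in $\mathcal S$, and condition on $\varepsilon(s)$. Let $s'$ have type $l$ in the same layer. In case (i), their kernel value tends to $k(y_j-y_l)$ in probability, uniformly in $s'$. The law of large numbers then shows that both estimators at $s$ tend to $u_j$.

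In case (ii), their kernel value is
$$\{k(y_j-y_l)+o(1)\}\exp[-\{\varepsilon(s)-\varepsilon(s')\}^2/(2h_U^2)],$$
with a uniform nonrandom $o(1)$. For $s'\ne s$, the exponential factors are independent and identically distributed in $[0,1]$, with mean $g\ge2^{-1/2}e^{-\varepsilon(s)^2/2}\min(h_U,1)$. Since $\ell^bg\to\infty$, we may divide both sums in (2.1) by $\ell^bg$ and apply Chebyshev's inequality. Again both estimators tend to $u_j$ in probability.

The convergence is uniform over these sites, and the estimators lie in $[0,c_\tau]$. This gives the required convergence in mean. ∎

### A.4 Upper bounds under (C1)

Let $k=k_\gamma$. For a finitely supported measure $\lambda$, write $K\lambda(z)=\int k(z-y)\lambda(dy)$. For $\lambda\ge0$, put $\bar\lambda=\lambda/K\lambda$, with $\bar\lambda=0$ if $\lambda=0$. The restriction of $\lambda$ to a set $A$ is $\lambda_A$.

The next lemma is the classical covering argument of Devroye and Wagner (1980) and Devroye and Krzyżak (1989).

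**Lemma 2.** *Let $\theta>0$. Uniformly in $\lambda\ge0$, $y\in\mathbb R^{b+1}$ and $r\ge1$,*
$$\bar\lambda\{z:\|z-y\|\le r\}\le Cr^{b+1},\qquad \int k(z-y)^\theta\bar\lambda(dz)\le C_\theta.$$
*If $\gamma\ge1$, then also $\int_{\|z-y\|>r}k(z-y)^\theta\bar\lambda(dz)\le C_\theta r^be^{-\theta r^\gamma/2}$.*

*Proof.* On a set $Q$ of diameter at most 1, $K\lambda\ge e^{-1/2}\lambda(Q)$, so $\bar\lambda(Q)\le e^{1/2}$. A shell of radius $t\ge1$ and width 1 is covered by $Ct^b$ such sets. Sum over shells, using $(r+j)^\gamma\ge r^\gamma+j$ for the last claim. ∎

Now put
$$\mu=\sum_i\delta_{z_i},\qquad \nu=\sum_ix_i\delta_{z_i},\qquad u=K\nu/K\mu,\qquad A=\{u<1/2\}.$$
Then $S=\int\pi(u)\,d\mu$. By (A.2),
$$\mathrm{FDR}\le\alpha\,\mathsf E(W/S),\qquad W=\int w(u)\,d\nu. \tag{A.5}$$
We have $\nu\le c_\tau\mu$. On $A$, $\pi(u)\ge1/2$ and $w(u)\le1/u$. Off $A$, $w(u)\le2\pi(u)$. Consequently,
$$m\xi\le S,\qquad \mu(A)\le2S,\qquad \nu(A)\le2c_\tau S,\qquad \int_{A^c}w(u)\,d\nu\le2c_\tau S. \tag{A.6}$$

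For $\gamma\ge1$, define
$$\Lambda=\xi^{-1}L^{b/\gamma},\qquad \eta=1/\Lambda,\qquad r=(2\log\Lambda)^{1/\gamma}. \tag{A.7}$$
Then $e^{-r^\gamma/2}=\eta$ and $r^b\eta\asymp\xi$. For $\gamma=2$, this is the $\Lambda$ of Theorem 1.

**Lemma 3.** *Let $J_\theta=\int_A\int k(z-y)^\theta\,\nu(dy)\,\bar\nu(dz)$. Then $J_1\le2c_\tau S$. If $\gamma\ge1$ and $0<\theta<1$, then $J_\theta\le C_\theta\Lambda^{1-\theta}S$.*

*Proof.* First, $J_1=\nu(A)$. For $\|z-y\|\le r$ we have $k^\theta\le\Lambda^{1-\theta}k$, so these pairs contribute at most $\Lambda^{1-\theta}J_1$. By Lemma 2, the other pairs contribute at most $C_\theta mr^b\eta^\theta\le C_\theta m\xi\Lambda^{1-\theta}$. Now use (A.6). ∎

Suppose that, for some $\theta\in(0,1]$,
$$\int k(z-a)k(a-y)\,\bar\mu(da)\le Ck(z-y)^\theta\quad\text{for all }z,y. \tag{A.8}$$
Off $A$ we have $K\mu\le2K\nu$, so $\mu_{A^c}\le2(K\nu)\bar\mu$. Thus (A.8) gives
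$$K\mu_{A^c}(z)\le C\int k(z-y)^\theta\nu(dy).$$
Using (A.6) and Lemma 2,
$$W\le2c_\tau S+\int_A(K\mu_A+K\mu_{A^c})\,d\bar\nu\le CS+C\mu(A)+CJ_\theta\le C(S+J_\theta). \tag{A.9}$$

It remains to verify (A.8). In each case below, we integrate a pointwise bound using Lemma 2.

*Case $\gamma=2$.* We may take $\theta=1/2$, because
$$k(z-a)k(a-y)=k(z-y)^{1/2}\,k\{a-(z+y)/2\}^2. \tag{A.10}$$

*Case $\gamma\ge1$.* The product $k(z-a)k(a-y)$ is at most $k(z-a)$. By convexity, it is also at most $k(z-y)^{2^{1-\gamma}}$. A weighted geometric mean of these bounds gives (A.8) for every $0<\theta<2^{1-\gamma}$.

*Case $\gamma<1$.* For $s\ge t\ge0$, concavity gives $(s+t)^\gamma\le s^\gamma+\gamma t^\gamma$. Hence
$$k(z-a)k(a-y)\le k(z-y)\{k(z-a)^{1-\gamma}+k(a-y)^{1-\gamma}\},$$
and we may take $\theta=1$. This is the familiar convolution property of subexponential tails.

Combining (A.5), (A.9) and Lemma 3 proves all the upper bounds on $\mathrm{FDR}_1^*$ in Theorems 1 and 2. ∎

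### A.5 Upper bound under (C2)

Let $\gamma=2$, and keep the notation of Section A.4. Write $\mu-\nu=\sigma+\zeta$, where $\sigma=\mu-\mathsf E\nu$ and $\zeta=\mathsf E\nu-\nu$. By (C2), the nonrandom measure $\sigma$ satisfies $0\le\sigma\le\mu$. In view of (A.6), we only need to bound the part of $W$ coming from $A$.

*Step 1: fluctuations.* Put $r_1=2L^{1/2}$ and
$$Z(z)=|K\zeta(z)|+2\int_{\|a-z\|\le r_1}k(z-a)|K\zeta(a)|\,\bar\sigma(da).$$
The $x_i$ are independent and bounded. Hoeffding's inequality therefore gives
$$\|K\zeta(a)\|_{26}\le C\Big\{\int k(a-y)^2\mu(dy)\Big\}^{1/2},$$
where $\|X\|_{26}=(\mathsf E|X|^{26})^{1/26}$. By the Minkowski and Cauchy–Schwarz inequalities and Lemma 2,
$$\|Z(z)\|_{26}\le C\{K\mu(z)\}^{1/2}+Cr_1^{(b+1)/2}\Big\{\iint k(z-a)^2k(a-y)^2\,\bar\sigma(da)\mu(dy)\Big\}^{1/2}.$$
By the square of (A.10) and Lemma 2, the double integral is at most $CK\mu(z)$. Hence
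$$\|Z(z)\|_{26}\le CL^{(b+1)/4}\{K\mu(z)\}^{1/2}.$$

Call a design point *light* if $K\mu(z)\le\xi^{-1/6}$. Call it *bad* if it is not light and $Z(z)>K\mu(z)/4$. Call all remaining points *good*.

At a light point in the support of $\nu$, $K\nu\ge1$, so $1/u\le\xi^{-1/6}$. The light points of $A$ thus contribute at most $\xi^{-1/6}\nu(A)\le C\Lambda^{1/6}S$ to $W$.

By Markov's inequality, a given point is bad with probability at most $(CL^{(b+1)/4}\xi^{1/12})^{26}\le C\xi^2$. Each site contributes at most $c_\tau/(\xi^2m)$ to $W/S$. The bad points therefore contribute at most $C$ to $\mathsf E(W/S)$.

*Step 2: decomposition at good points.* Let $B=\{a:|K\zeta(a)|\le K\sigma(a)/2\}$. Off $B$ we have $\sigma\le2|K\zeta|\,\bar\sigma$. For $z\in A$, it follows that
$$\tfrac12K\mu(z)\le K\sigma(z)+|K\zeta(z)|\le Z(z)+D(z),$$
where
$$D(z)=\int_{\|a-z\|>r_1}k(z-a)\sigma(da)+K\sigma_A(z)+K\sigma_{B\setminus A}(z).$$
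At good points of $A$ this gives $K\mu\le4D$, so their contribution to $W$ is at most $4\int_AD\,d\bar\nu$.

By Lemma 2, the first two terms of $D$ integrate to at most $Cmr_1^b\xi^2+C\mu(A)\le CS$. The third term integrates to
$$I=\int_{B\setminus A}g\,d\sigma,\qquad g(a)=\int_Ak(z-a)\,\bar\nu(dz).$$

*Step 3: the main term.* On $B\setminus A$,
$$K\sigma\le2(K\sigma+K\zeta)=2(1-u)K\mu\le4\pi(u)K\nu.$$
The Cauchy–Schwarz inequality now gives
$$I^2\le\int\pi(u)\,d\sigma\int_{B\setminus A}\frac{g^2}{\pi(u)}\,d\sigma\le4S\int g^2\,K\nu\,d\bar\sigma.$$
We expand $g^2K\nu$ and use the identity
$$k(z-a)k(z'-a)k(y-a)=\{k(z-z')k(z-y)k(z'-y)\}^{1/3}\,k\Big(a-\frac{z+z'+y}3\Big)^3.$$
The last factor has bounded integral against $\bar\sigma(da)$. Also,
$$\{k(z-y)k(z'-y)\}^{1/3}\le\tfrac12\{k(z-y)^{2/3}+k(z'-y)^{2/3}\}.$$
By symmetry in $z,z'$ and Lemmas 2 and 3,
$$\int g^2K\nu\,d\bar\sigma\le C\int_A\int k(z-y)^{2/3}\Big\{\int k(z-z')^{1/3}\bar\nu(dz')\Big\}\nu(dy)\bar\nu(dz)\le CJ_{2/3}\le C\Lambda^{1/3}S.$$
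Thus $I\le C\Lambda^{1/6}S$. Collecting the contributions gives $\mathsf E(W/S)\le C\Lambda^{1/6}$, and (A.5) completes the proof. ∎

### A.6 Lower bounds in Theorems 1 and 2

Let $\gamma\ge1$, let $\xi$ be small, and use (A.7). By Lemma 1(i) and Proposition 1, it suffices to find configurations with $G_1\le1/2$ and with $G_0$ at least a constant times the claimed inflation factor.

Let $e_1,\ldots,e_N$ be a maximal $(1/r)$-separated subset of the unit sphere in $\mathbb R^{b+1}$. Then $N\asymp r^b$, so $N\eta\asymp\xi$. By separation, there is a constant $C_0$ such that
$$\sum_jk(z-tre_j)\le C_0\quad\text{for all }z\text{ and all }t\in[1/2,1].$$

Both configurations below have a null bulk of mass 1 at the origin, and a satellite of uniform nulls of mass $\eta$ at each $re_j$. Signal $p$-values are uniform on $[0,\tau]$. In this section, $\mu$ is the measure of all masses, $\sigma$ is that of the signals, and $\nu=\sum_j\mu_jc_\tau\{1-F_j(\tau)\}\delta_{y_j}$. Again $u=K\nu/K\mu$.

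*Under (C1).* Let the bulk $p$-values be uniform on $(\tau,1]$. Put $k_0=k(re_j/2)=\eta^{2^{-\gamma}}$ and $a=(c_\tau-1)/C_0$. Place signals of mass $ak_0$ at each $re_j/2$. Then
$$K\nu-K\mu=(c_\tau-1)k-K\sigma\ge(c_\tau-1)(k-k_0).$$
Hence $\pi(u)=\xi$ at the bulk and at every signal. Since $Nk_0\to0$ as $\xi\to0$, we obtain $\xi\le\bar S\le C\xi$ and $G_1\le CNk_0\to0$.

At a satellite, $K\nu\le(c_\tau+C_0)\eta$ and $K\mu\ge ak_0^2$. For $\gamma>1$, this gives $1/u\ge c\Lambda^q$, where $q=1-2^{1-\gamma}$. Since $\Lambda^q\to\infty$ and $\Lambda^q=o(1/\xi)$, the truncated weight is also at least $c\Lambda^q$. Therefore
$$G_0\ge cN\eta\Lambda^q/\bar S\ge c\Lambda^q.$$
This proves the lower bound in Theorem 2(c), and the first lower bound in Theorem 1.

For $\gamma=1$, we count more signals. By maximality, at least $cr^{b/2}$ of the $e_l$ lie within $r^{-1/2}$ of a given $e_j$. For each of them,
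$$\|re_j-re_l/2\|^2=r^2/4+r^2\|e_j-e_l\|^2/2\le(r+1)^2/4.$$
Thus $K\mu\ge cr^{b/2}k_0^2=cr^{b/2}\eta$ at every satellite. Since $r\asymp L$, the same argument gives $G_0\ge cL^{b/2}$.

*Under (C2).* Let $\gamma=2$, and let the bulk $p$-values be uniform. Place signals of mass $a\eta^{13/18}$ at each $2re_j/3$, where $a\in(0,1]$ is a constant to be chosen. The kernel equals $\eta^{4/9}$ at distance $2r/3$ and $\eta^{1/9}$ at distance $r/3$. The untruncated weight is $K\sigma/K\nu$. For small $\xi$, it is:

- at most $Na\eta^{7/6}\le\xi$ at the bulk;
- at most $C_0a\eta^{5/18}$ at a signal;
- at least $a\eta^{-1/6}/(1+C_0)$ at a satellite.

For small $\xi$, the last two bounds remain true after truncation. The sum of mass times weight over the signals is then at most $NC_0a^2\eta\le Ca^2\xi$. Since $\pi\le w$, it follows that
$$\xi\le\bar S\le C\xi,\qquad G_1\le Ca^2,\qquad G_0\ge ca\Lambda^{1/6}.$$
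Choose $a$ so that $Ca^2\le1/2$. ∎

### A.7 Proof of Theorem 3

The statistics $T(s)$ and $U(s)$ are independent with unit variance, and their means can be chosen freely. Let $F$ be the distribution function of the two-sided $p$-value when $T\sim N(\delta,1)$. Fix $\delta$ so large that $\bar x=c_\tau\{1-F(\tau)\}<\alpha/8$. The normal likelihood ratio has a finite eleventh moment, so Hölder's inequality gives $F(t)\le Ct^{10/11}$.

Now let $r=(2L)^{1/2}$. On the first spatial axis, place nulls of mass 1 at 0, signals of mass $\xi^{3/4}$ with law $F$ at $2r/3$, and nulls of mass $\xi$ at $r$. Realize this configuration by Lemma 1(ii). At the three points, in order,
$$1-u_1\le\xi^{3/4+4/9}\le\xi,\qquad 1-u_2\le\xi^{11/36},\qquad 1-u_3=\frac{(1-\bar x)\xi^{31/36}}{\xi^{31/36}+2\xi}.$$
For small $\xi$, we therefore have $\xi<\bar S<3\xi$, $w(u_2)<2\xi^{11/36}$ and $w(u_3)>6/\alpha$.

The convergence (A.3) holds for both versions of the test. With probability tending to one, $\xi M\le S\le3\xi M$, and at least $l=\lceil\tau\xi M/2\rceil$ satellite sites have $p_i\le\tau$ and weight at least $6/\alpha$. These sites pass Step 2 at level $l$. Hence $\rho=R/(\xi M)\ge\tau/2$.

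All but $o_P(M)$ signals have weight at most $2\xi^{11/36}$. Such a signal is rejected only if $p_i\le2\rho\xi^{11/36}$. By the Glivenko–Cantelli theorem, the proportion of rejections that are signals is at most
$$\frac{C\xi^{3/4}(\rho\xi^{11/36})^{10/11}}{\rho\xi}+o_P(1)\le C\xi^{1/36}+o_P(1).$$
Since $\Pr(R>0)\to1$, the theorem follows. ∎

### A.8 Proof of Theorem 4

**Lemma 4.** *Let $k(z)=e^{-|z|}$ on $\mathbb R$, and let $\mu,\nu$ be nonzero, nonnegative, finitely supported measures. Put $u=K\nu/K\mu$ and $v=(1-u)_+$. Then*
$$\int\frac vu\,d\nu\le\int\Big(v+\frac{v^2}4\Big)d\mu.$$

*Proof.* For bounded Lipschitz $f$, integration by parts gives the standard identity
$$\int f\,d\lambda=\frac12\int\{f\,K\lambda+f'(K\lambda)'\}\,dz.$$
The function $u$ is positive, continuous and piecewise smooth, and it is constant on each of the two half-lines beyond the supports. The identity therefore applies to $v/u$ and to $v+v^2/4$.

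Put $g=(\log K\mu)'$ and $\Delta=g-(\log K\nu)'$. Then $|g|\le1$. Almost everywhere on $\{u<1\}$, we have $v'=u\Delta$ and $(v/u)'=\Delta/u$. Almost everywhere on its complement, both functions and their derivatives vanish. Thus
$$\int\frac vu\,d\nu=\frac12\int_{u<1}\{v+\Delta(g-\Delta)\}K\mu\,dz,$$
$$\int\Big(v+\frac{v^2}4\Big)d\mu=\frac12\int_{u<1}\Big\{v+\frac{v^2}4+\Big(1+\frac v2\Big)(1-v)\Delta g\Big\}K\mu\,dz.$$
The second expression in braces exceeds the first by
$$\frac{v^2}4+\Delta^2-\frac{v(1+v)}2\Delta g\ge\Big(|\Delta|-\frac v2\Big)^2\ge0.\qquad∎$$

*Parts (a) and (c).* Let $w_0=\xi/(1-\xi)$ and $v_i=\{1-\hat u_i/(1-\xi)\}_+$. For $u>0$,
$$w(u)-w_0\le\{1/u-1/(1-\xi)\}_+.$$
In each block, apply Lemma 4 at the points $U(s_i)/h_U$, with masses 1 for $\mu$ and $x_i/(1-\xi)$ for $\nu$. A block in which all $x_i$ vanish contributes zero to the left side below. We obtain
$$\sum_ix_i(w_i-w_0)\le\sum_i(v_i+v_i^2/4).$$
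Moreover,
$$\hat\pi_i-\xi=\min\{(1-\xi)v_i,\,1-2\xi\}\ge(1-2\xi)v_i,$$
so $w_0+v_i\le\hat\pi_i/(1-2\xi)$. Since $v_i\le1$,
$$w_0+v_i+\frac{v_i^2}4\le\min\left\{\frac{5\hat\pi_i}{4(1-2\xi)},\ \frac{\hat\pi_i+\hat\pi_i^2/4}{(1-2\xi)^2}\right\}.$$
Both claims now follow from (A.2) and $S_i\ge S$.

*Part (b).* The measure $\lambda_*=\frac12\delta_0+\frac38e^{-|z|/2}dz$ satisfies $K\lambda_*=e^{-|z|/2}$, and hence $\int(k/K\lambda_*)\,d\lambda_*=5/4$. Restricting $\lambda_*$ to a large interval only lowers $K\lambda_*$, so the corresponding integral remains above $\rho$. Under weak approximation on that interval, the kernel transforms converge uniformly to a positive limit. There is therefore a finitely supported $\lambda$ with $\int k\,d\bar\lambda>\rho$.

Take signals of mass 1 at 0, with $p$-values uniform on $[0,\tau]$, and uniform nulls with mass measure $\epsilon\lambda$. By the law of large numbers, this configuration is realized with one block, $h_U=1$, and nonrandom auxiliary statistics equal to the type positions.

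For fixed $\epsilon$ and small $\xi$, truncation is inactive and the weight at $z$ is $k(z)/\{\epsilon K\lambda(z)\}$. Then $G_0$ and $G_1$ do not depend on $\xi$, and
$$G_0\ge\frac{\int k\,d\bar\lambda}{1+\epsilon\lambda(\mathbb R)}.$$
Choose $\epsilon$ so that the right side exceeds $\rho$. For $\alpha<1/(G_0+G_1)$, Proposition 1 gives $\mathrm{FDR}\to\alpha G_0>\rho\alpha$. ∎

## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Benjamini, Y., Krieger, A. M. and Yekutieli, D. (2006). Adaptive linear step-up procedures that control the false discovery rate. *Biometrika* 93, 491–507.

Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. *J. Mach. Learn. Res.* 10, 2837–2871.

Cai, T. T., Sun, W. and Xia, Y. (2022). LAWS: a locally adaptive weighting and screening approach to spatial multiple testing. *J. Amer. Statist. Assoc.* 117, 1370–1383.

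Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 23, 71–82.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8, 231–239.

Hu, J. X., Zhao, H. and Zhou, H. H. (2010). False discovery rate control with groups. *J. Amer. Statist. Assoc.* 105, 1215–1227.

Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. *J. R. Stat. Soc. B* 83, 720–751.

Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B* 80, 649–679.

Li, A. and Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm. *J. R. Stat. Soc. B* 81, 45–74.

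Ma, L., Xia, Y. and Li, L. (2022). NAPA: neighborhood-assisted and posterior-adjusted two-sample inference. arXiv:2201.10043.

Ramdas, A., Barber, R. F., Wainwright, M. J. and Jordan, M. I. (2019). A unified treatment of multiple testing with prior knowledge using the p-filter. *Ann. Statist.* 47, 2790–2821.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* 66, 187–205.

Wang, P., Yan, P. and Li, C. (2023). STRAW: structure-adaptive weighting procedure for large-scale spatial multiple testing. arXiv:2309.15699.

Xia, Y., Cai, T. T. and Sun, W. (2020). GAP: a general framework for information pooling in two-sample sparse inference. *J. Amer. Statist. Assoc.* 115, 1236–1250.

Zhao, H. and Zhou, H. (2024). $\tau$-censored weighted Benjamini–Hochberg procedures under independence. *Biometrika* 111, 479–496.

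Zhao, Z. and Sun, W. (2025). A conformalized empirical Bayes method for multiple testing with side information. arXiv:2502.19667.
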